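\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fil}{\mathscr{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Jinf}{J_{\mathrm{info}}}
\newcommand{\Jcod}{J_{\mathrm{code}}}

\title{A low-rate law for linear-quadratic control of discrete time stochastic systems with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $J(R)$ be the least average quadratic cost of a linear system with multiplicative noise and symmetric additive noise when the feedback has average information rate at most $R$. We find the behaviour of $J(R)$ as $R\to0$, in any dimension. We assume that the Riccati equation has a stabilizing solution, and that the uncontrolled system is stable in all moments of order below $\kappa$ and has a stationary law with a power tail of index $\kappa$, as in Kesten's theorem. If $\kappa>2$ and a nondegeneracy condition holds, the saving over open-loop control is asymptotic to $c\,(R/\log(1/R))^{1-2/\kappa}$, where $c$ is given by an optimal stopping problem. If $\kappa\le2$ and the cost is positive definite, the uncontrolled cost is infinite, yet every positive rate gives a finite cost. Its order is $(R/\log(1/R))^{1-2/\kappa}$ for $\kappa<2$ and $\log(1/R)$ for $\kappa=2$. The lower bounds cover all causal randomized controls with bounded second moments under a mutual information constraint. They are matched by event-triggered quantizers under an entropy constraint.
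\end{abstract}

\section{Introduction}\label{intro}
Dokuchaev \cite{D84} extended the Frequency Theorem to It\^o equations with state dependent noise, and Nalitolela and Dokuchaev \cite{ND} treated discrete time. In both papers the control is deterministic, so the controller learns nothing about the noise. The noise then affects the problem only through the solution of a Lyapunov equation. At the other extreme the controller sees the whole state, and the problem is governed by a Riccati equation \cite{DK}. We ask how much of the difference between these two costs is recovered by a small amount of feedback.

For additive noise much is known. Mean-square stabilization requires a rate of at least the sum of $\log|\mu|$ over the unstable eigenvalues $\mu$ \cite{NE}. The trade-off between rate and cost was studied in \cite{TSM,TEM,KH}. For a stable scalar Gaussian system, the saving is linear in the information rate $R$ near $R=0$ \cite{TSM}. For first-order systems with uncertain coefficients, rate conditions were given in \cite{MDE}. Kostina, Peres, Ranade and Sellke \cite{KPRS} showed that finitely many bits per step can stabilize a scalar system with an unbounded random gain. For general nonlinear systems on a finite horizon, Atay, Chandrasekaran and Kostina \cite{ACK} bound the least coding rate by a directed information problem, up to an additive term that does not vanish at low rates. We know of no earlier determination of the low-rate cost under multiplicative noise, even for a scalar system.

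We show that this cost is governed by the tail index $\kappa$ of the uncontrolled system \cite{Kesten,Goldie,GLP}, under Conditions \ref{riccati} and \ref{kesten} below. The case $\kappa>2$ corresponds to the mean-square stability assumed in \cite{ND}. There we find the saving with its exact constant. In the nondegenerate case it has infinite slope at $R=0$. For $\kappa\le2$ and a positive definite cost, the system is unstable in mean square but can be stabilized at an arbitrarily small average rate. We find the exact order of the cost of doing so, but not the constant. All rates here are long-run averages. We do not treat fixed-length codes, or systems with a nonnegative top Lyapunov exponent.

Several ingredients are borrowed. Splitting the state into an uncontrolled part and the response to the control is standard \cite{TSM}. Our encoders are event-triggered in the sense of \cite{AB}, and the information carried by the times of events was studied in \cite{KTCF}. In static source coding it is known that locating the large samples dominates the rate when the rate is low \cite{WV}. The main new step is the converse. We show that an arbitrary causal control of rate $R$ can act usefully on only about $R/\log(1/R)$ large excursions per unit time, and that acting earlier, while an excursion is still small, does not avoid this limit.

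\section{Problem Statement}\label{problem}
Consider the system
\begin{equation}\label{system}
x_{t+1}=A_{t+1}x_t+bu_t+w_{t+1},\qquad x_0=0,\qquad A_t=A+\sum_{j=1}^d C_j\xi_t^{(j)},
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and constant real matrices $A,b,C_j$. The sequences $\xi_t\in\mathbb R^d$ and $w_t\in\mathbb R^n$ are i.i.d.\ and independent of each other. They have zero mean and finite moments of all orders. The law of $w_t$ is symmetric, with covariance $W$. For $d=1$ this is the system of \cite{ND} with an additive disturbance, which keeps the system excited so that a rate per unit time is meaningful.

Put $\omega_t=(\xi_t,w_t)$ and $\Fil_t=\sigma(\eta,\omega_1,\dots,\omega_t)$, where $\eta$ is a randomization variable independent of $\omega=(\omega_t)_{t\ge1}$. The set $\mathbf U$ of admissible controls consists of the adapted processes with $\sup_t\E(|x_t|^2+|u_t|^2)<\infty$. Here $|\cdot|$ is the Euclidean or the operator norm. The cost is
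\[
\Phi(u)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E F(x_t,u_t),\qquad F(x,u)=x^\top Gx+2x^\top\gamma u+u^\top\Gamma u,
\]
with $G$ and $\Gamma$ symmetric. The form $F$ may be indefinite.

We measure feedback in two ways, using natural logarithms. The first is the mutual information between the noise and the control:
\[
\mathcal I(u)=\limsup_{T\to\infty}\frac1T I(\omega;u_0,\dots,u_{T-1}),\qquad
\Jinf(R)=\inf\{\Phi(u):u\in\mathbf U,\ \mathcal I(u)\le R\}.
\]
For the second, a \emph{code} produces symbols $s_t$ from a countable alphabet as functions of $x_0,\dots,x_t$, and controls $u_t$ as functions of $s_0,\dots,s_t$. Its rate is $\limsup_T T^{-1}\operatorname{Ent}(s_0,\dots,s_{T-1})$, where $\operatorname{Ent}$ is Shannon entropy. Silence counts as a symbol, so timing is paid for. Let $\Jcod(R)$ be the infimum of $\Phi$ over codes of rate at most $R$ that give admissible controls. Then $\Jinf\le\Jcod$.

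We write $\Pi_{t,i}=A_t\cdots A_{i+1}$, with $\Pi_{t,t}=I$, and $\Pi_t=\Pi_{t,0}$. The relation $a\lesssim a'$ means $a\le ca'$ with a constant depending only on the problem data, and $\asymp$ means that this holds in both directions.

\section{Main Results}\label{results}
\begin{condition}\label{riccati}
There are matrices $P=P^\top$ and $K$ such that $\Gamma_P=\Gamma+b^\top Pb$ is positive definite, the system $x_{t+1}=(A_{t+1}+bK)x_t$ is mean-square stable, and for all $x,u$
\begin{equation}\label{square}
F(x,u)+\E(A_1x+bu)^\top P(A_1x+bu)-x^\top Px=(u-Kx)^\top\Gamma_P(u-Kx).
\end{equation}
\end{condition}
This says that the Riccati equation has a stabilizing solution. It holds if $F$ is positive definite and some linear state feedback is mean-square stabilizing \cite{DK}. We write $(u,u')_*=u^\top\Gamma_Pu'$ and $|u|_*^2=(u,u)_*$.

\begin{condition}\label{kesten}
There is $\kappa>0$ such that $\E|\Pi_t|^q\to0$ exponentially for every $q\in(0,\kappa)$. Moreover, there is a nonzero measure $\nu$ on $\mathbb R^n\setminus\{0\}$ such that $z_\infty=\sum_{j\ge0}A_1\cdots A_jw_{j+1}$ satisfies
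\[
\lim_{r\to\infty}r^\kappa\,\E\phi(z_\infty/r)=\int\phi\,d\nu<\infty
\]
for every bounded continuous $\phi\ge0$ that vanishes near the origin.
\end{condition}
Kesten's theorem gives sufficient conditions for this. Suppose that $W\ne0$, that $\E|A_1^{-1}|^\epsilon<\infty$ for some $\epsilon>0$, and that
\[
\lim_{t\to\infty}t^{-1}\E\log|\Pi_t|<0,\qquad \lim_{t\to\infty}t^{-1}\log\E|\Pi_t|^\kappa=0\quad\text{for some }\kappa>0.
\]
For $n=1$, suppose that $\log|A_1|$ is nonarithmetic. For $n\ge2$, suppose that the semigroup generated by the support of $A_1$ preserves no finite union of nonzero proper subspaces and contains a matrix with a simple, strictly dominant eigenvalue. Then Condition \ref{kesten} holds, and $\nu$ is not carried by a proper subspace; see \cite{Goldie} and \cite[Theorem C]{GLP}. In this situation $\kappa>2$ exactly when the uncontrolled system is mean-square stable. Our proofs use only Condition \ref{kesten} itself.

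Let $\kappa>2$. Then there is a unique $H$ with
\begin{equation}\label{lyap}
H=G+\E A_1^\top HA_1 .
\end{equation}
For one noise of unit variance, this is the pair of Lyapunov equations of \cite{ND}. Put $D=H-P$. Setting $u=0$ in \eqref{square} gives
\begin{equation}\label{Deq}
D-\E A_1^\top DA_1=K^\top\Gamma_PK,\qquad x^\top Dx=\sum_{j\ge0}\E|K\Pi_jx|_*^2\ge0 .
\end{equation}
Let $(\mathcal M\phi)(x)=\E\phi(A_1x)$, and define
\begin{equation}\label{stop}
v^{(0)}=0,\qquad v^{(j+1)}(x)=\max\{x^\top Dx-1,\ \mathcal Mv^{(j)}(x)\},\qquad v=\lim_jv^{(j)},\qquad f=v-\mathcal Mv .
\end{equation}
The sequence increases and is bounded by $x^\top Dx$. Its limit $v$ is the value of an optimal stopping problem: watch the free motion $\Pi_tx$, and at most once pay a unit price to switch to full feedback.

\begin{theorem}\label{main}
Let Conditions \ref{riccati} and \ref{kesten} hold, and let $J$ be either $\Jinf$ or $\Jcod$. As $R\downarrow0$, the following statements hold.
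\begin{enumerate}[i)]
\item If $\kappa>2$ and $\nu\{x:Kx\ne0\}>0$, then $\alpha=\int f\,d\nu$ is positive and finite, the least cost of a deterministic control is $\tr(HW)$, and
\begin{equation}\label{law}
\tr(HW)-J(R)\sim\frac{\kappa}{\kappa-2}\left(\frac{(\kappa-2)\alpha}{2}\right)^{2/\kappa}\left(\frac{R}{\log(1/R)}\right)^{1-2/\kappa}.
\end{equation}
\item If $\kappa=2$ and $F$ is positive definite, then $J(R)\asymp\log(1/R)$.
\item If $\kappa<2$ and $F$ is positive definite, then $J(R)\asymp\bigl(R/\log(1/R)\bigr)^{1-2/\kappa}$.
\end{enumerate}
\end{theorem}
For example, take $x_{t+1}=0.8(1+\xi_{t+1})x_t+u_t+w_{t+1}$ with standard Gaussian noises and $F=x^2+u^2$. Here $\E|A_1|<1<\E A_1^2=1.28$, so $1<\kappa<2$. Without control the variance grows exponentially. By part iii), a code of any positive average rate can keep it bounded.

\subsection{Proof of Theorem \ref{main}}
We prove lower bounds for $\Jinf$ and upper bounds for $\Jcod$. Throughout, $R$ is small and
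\[
\lambda=\log(1/R),\qquad p=R/\lambda,\qquad L=p^{-1/\kappa},\qquad g=pL^2=p^{1-2/\kappa},\qquad N=\lceil\lambda^2\rceil .
\]
The number $p$ will be the frequency of interventions, and $L$ the size of the state when they occur. A quantity is \emph{negligible} if it is $O(R^a)$ for every $a$.

Fix a free ultrafilter on the positive integers. For a process $X$, let $\av X$ be the limit of $T^{-1}\sum_{t<T}\E X_t$ along it, and put $\|X\|=\av{|X|^2}^{1/2}$. This average is linear and positive, and it is shift invariant when $\E X_t$ is bounded. All our estimates are uniform in the control and in the ultrafilter. Hence our upper bounds for $\av X$ also hold for the upper limit. We write $\|\cdot\|_2$ for the $L^2$ norm of a single random variable.

Decompose $x_t=z_t+y_t$, and truncate the memory of $z$:
\[
z_t=\sum_{0<i\le t}\Pi_{t,i}w_i,\qquad y_t=\sum_{i<t}\Pi_{t,i+1}bu_i,\qquad \bar z_t=\sum_{(t-N)^+<i\le t}\Pi_{t,i}w_i .
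\]
Fix $q\in(2,\kappa)$ if $\kappa>2$, and $q=\kappa/3$ otherwise. Choose $\varrho\in(0,1)$ such that $(\E|\Pi_t|^q)^{1/q}\lesssim\varrho^t$ and $\|(A_t+bK)\cdots(A_1+bK)\|_2\lesssim\varrho^t$. Then
\begin{equation}\label{mom}
\E\bigl[|z_{t+j}|^q\mid\Fil_t\bigr]\lesssim\varrho^{qj}|z_t|^q+1,\qquad \E|z_t-\bar z_t|^q\lesssim\varrho^{qN}.
\end{equation}
If $\kappa>2$, this also holds with $2$ in place of $q$. Note that $\varrho^N$ is negligible.

The vector $z_t$ has the law of a partial sum of the series for $z_\infty$. Changing the sign of the remainder preserves the law of $z_\infty$. Hence
\begin{equation}\label{tail}
\Prob(|z_t|>r)\le2\Prob(|z_\infty|>r)\asymp r^{-\kappa}\qquad(r\ge1).
\end{equation}
The same bound applies to $\bar z_t$, which has the law of $z_{\min(t,N)}$. Splitting at $|z_t|=L$, we find that for indicators $\iota_t$ with $\av\iota\lesssim p$,
\begin{equation}\label{rare}
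\av{\iota|z|^a}\lesssim pL^a\qquad\text{for each fixed }a\in(0,\kappa).
\end{equation}

The first two lemmas contain all that we use about the information constraint. They rest on Pinsker's inequality and on the Donsker--Varadhan inequality for relative entropy,
\begin{equation}\label{DV}
\E_{\mathsf P}X\le \operatorname{KL}(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^X .
\end{equation}
Put $\varphi(r)=\min\{1,(2-r)^+\}$.

\begin{lemma}\label{window}
Let $u\in\mathbf U$ and $\mathcal I(u)\le R$.
\begin{enumerate}[a)]
\item Let $\psi:\mathbb R^n\times\mathbb R^n\to[0,\varepsilon]$ and $\psi_0\ge0$ be Borel functions such that $\psi(y+\zeta,\zeta)+\psi(y-\zeta,-\zeta)\ge\psi_0(\zeta)$ for all $y,\zeta$. Then
\[
\av{\psi(x,\bar z)}\ge\tfrac14\E\psi_0(z_N)-\varepsilon NR .
\]
\item If $\kappa>2$, $\ell\ge1$ and $\Xi$ is an $n\times m$ matrix, then
$|\av{\varphi(|z|/\ell)\,z^\top\Xi u}|\lesssim|\Xi|\,\ell\sqrt{NR}\,\|u\|$.
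\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge N$ put
\[
O_t=(\omega_{t-N+1},\dots,\omega_t),\qquad V_t=(u_0,\dots,u_t,\omega_1,\dots,\omega_{t-N}),\qquad I_t=I(O_t;V_t).
\]
The noise is independent in time, so for $t<T$
\[
I_t\le I(O_t;u_0,\dots,u_{T-1}\mid\omega_1,\dots,\omega_{t-N}).
\]
By the chain rule, the sum of the right sides over one residue class modulo $N$ is at most $I(\omega;u_0,\dots,u_{T-1})$. Thus $\av{I_t}\le NR$.

a) Let $\mathsf Q$ be the product of the laws of $O_t$ and $V_t$. The vector $x_t-\bar z_t$ is a function of $V_t$ and of the $\xi$-components of $O_t$. Changing the signs of all $w$-components of $O_t$ preserves $\mathsf Q$, fixes this vector and reverses $\bar z_t$. So $\E_{\mathsf Q}\psi(x_t,\bar z_t)\ge\frac12\E\psi_0(z_N)$. Apply \eqref{DV} to $X=-\psi/\varepsilon$, and use $e^{-a}\le1-a/2$ on $[0,1]$. This gives $\E\psi\ge\frac12\E_{\mathsf Q}\psi-\varepsilon I_t$. Now average over $t$.

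b) The map $\phi(z)=\varphi(|z|/\ell)z$ is odd, bounded by $2\ell$ and $3$-Lipschitz. Hence $\E\phi(\bar z_t)=0$, and Pinsker's inequality gives $\E|\E[\phi(\bar z_t)\mid V_t]|^2\le8\ell^2I_t$. Since $u_t$ is a component of $V_t$, the Cauchy--Schwarz inequality proves the claim for $\bar z$ in place of $z$. Finally, $\|\phi(z)-\phi(\bar z)\|$ is negligible by \eqref{mom}.
\end{proof}

Call a sequence of indicators $\iota_t$ \emph{separated} if it is adapted and any two times at which it equals $1$ differ by at least $N$. Given adapted events $E_t$, let $\tau_1$ be the first time at which $E_t$ occurs, and let $\tau_{i+1}$ be the first such time that is at least $\tau_i+N$. The indicator of the set $\{\tau_i\}$ is the sequence \emph{selected} by $E_t$. It is separated, and every time at which $E_t$ occurs lies in some $[\tau_i,\tau_i+N)$.

\begin{lemma}\label{count}
Let $u\in\mathbf U$ and $\mathcal I(u)\le R$. Let the event $U_t$ be determined by $u_0,\dots,u_t$, and let $\iota$ be selected by $U_t\cap\{|z_t|>\ell\}$, where $\ell\ge2$. There is a constant $c$, depending only on the problem data, such that for every $\mu>0$
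\[
\av\iota\le\frac{R+c\,e^\mu\ell^{-\kappa}\av{\one_U}}{\mu}+c\varrho^{qN}.
\]
\end{lemma}
\begin{proof}
Fix $T$, and let $B=\{t<T:U_t\text{ occurs}\}$. Let $Z$ be the largest size of a subset of $\{t\in B:|\bar z_t|>\ell/2\}$ with gaps at least $N$. Then
\[
e^{\mu Z}\le\sum_S\prod_{t\in S}e^\mu\one\{|\bar z_t|>\ell/2\},
\]
where $S$ runs over the subsets of $B$ with gaps at least $N$. Make the noise independent of the control, keeping both marginal laws. Given the control, the factors of each product are then independent, and each has mean at most $a=ce^\mu\ell^{-\kappa}$ by \eqref{tail}. So the conditional mean of $e^{\mu Z}$ is at most $(1+a)^{\#B}\le e^{a\#B}$. By \eqref{DV} with $X=\mu Z-a\#B$, under the true law
\[
\mu\,\E Z\le I(\omega;u_0,\dots,u_{T-1})+a\,\E\#B .
\]
Finally, $\sum_{t<T}\iota_t\le Z+\sum_{t<T}\one\{|z_t-\bar z_t|>1\}$. Divide by $T$ and use \eqref{mom}.
\end{proof}

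In the next three lemmas we assume the hypotheses of part i). We first record some properties of $v$. Put $|x|_D=(x^\top Dx)^{1/2}$. By induction, using \eqref{Deq} and the Cauchy--Schwarz inequality, both $v^{(j)}$ and $\mathcal Mv^{(j)}$ satisfy
\[
|\phi(x)-\phi(x')|\le|x-x'|_D(|x|_D+|x'|_D).
\]
So do $v$ and $\mathcal Mv$. For $\theta>0$ put $v_\theta(x)=\theta v(x/\sqrt\theta)$ and $f_\theta(x)=\theta f(x/\sqrt\theta)$. Then, uniformly in $\theta$,
\begin{equation}\label{lip}
|v_\theta(x)-v_\theta(x')|+|f_\theta(x)-f_\theta(x')|\lesssim|x-x'|(|x|+|x'|).
\end{equation}
By monotone convergence, $v=\max\{x^\top Dx-1,\mathcal Mv\}$. Hence $0\le f\le v\le x^\top Dx$, and $f$ vanishes outside the stopping set
\[
\mathcal S=\{x:v(x)=x^\top Dx-1\}\subset\{x:x^\top Dx\ge1\}.
\]
Also $f(x)\ge|Kx|_*^2-1$, by \eqref{Deq}. The measure $\nu$ is homogeneous of degree $-\kappa$, so these bounds give $0<\alpha<\infty$. The function $\vartheta\mapsto\vartheta+\alpha\vartheta^{1-\kappa/2}$ on $(0,\infty)$ has minimizer $\vartheta_*$ and minimum $c_*$, where
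\[
\vartheta_*=\left(\frac{(\kappa-2)\alpha}{2}\right)^{2/\kappa},\qquad c_*=\frac{\kappa}{\kappa-2}\,\vartheta_* .
\]
Thus the right side of \eqref{law} is $c_*g$.

\begin{lemma}\label{stopping}
Let $\iota$ be separated, with $\av\iota\lesssim p$. Put $\chi_t=\sum_{0\le j<N}\iota_{t-j}\in\{0,1\}$. Fix $\vartheta>0$ and let $\theta=\vartheta L^2$. Then
\begin{align}
\av{\iota\,v_\theta(z)}&=\alpha\vartheta^{1-\kappa/2}g-\av{(1-\chi)f_\theta(z)}+o(g),\label{stopeq}\\
\av{\iota\,z^\top Dz}&\le\theta\av\iota+\alpha\vartheta^{1-\kappa/2}g+o(g).\label{stopineq}
\end{align}
\end{lemma}
\begin{proof}
The difference $z_{t+j}-\Pi_{t+j,t}z_t$ is independent of $\Fil_t$ and bounded in $L^2$. So \eqref{lip} gives
\[
\bigl|\E[f_\theta(z_{t+j})\mid\Fil_t]-\mathcal M^jf_\theta(z_t)\bigr|\lesssim1+|z_t| .
\]
We have $\sum_{j<N}\mathcal M^jf_\theta=v_\theta-\mathcal M^Nv_\theta$ and $0\le\mathcal M^Nv_\theta(x)\lesssim\varrho^{2N}|x|^2$. Therefore, by \eqref{rare},
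\[
|\av{\chi f_\theta(z)}-\av{\iota\,v_\theta(z)}|\lesssim NpL+\varrho^{2N}=o(g).
\]
The series for $z_\infty$ converges in $L^2$, so $\av{f_\theta(z)}=\E f_\theta(z_\infty)$. This equals $(\alpha+o(1))\theta^{1-\kappa/2}$ by Condition \ref{kesten}. Indeed, $f$ is continuous and vanishes near $0$, and its quadratic growth is controlled by \eqref{tail} because $\kappa>2$. Since $L^{2-\kappa}=g$, we obtain \eqref{stopeq}. Then \eqref{stopineq} follows from $z^\top Dz\le\theta+v_\theta(z)$ and $f_\theta\ge0$.
\end{proof}

We now express the saving as a quadratic functional of the control. By \eqref{square},
\begin{equation}\label{cost}
\av{F(x,u)}=\tr(PW)+\av{|u-Kx|_*^2}.
\end{equation}
For $u=0$ the cost is $\tr(HW)$, by \eqref{lyap}. Define the linear map $\mathcal Eu=u-Ky$, so that $u-Kx=\mathcal Eu-Kz$. The saving is
\begin{equation}\label{saving}
\Delta(u):=\tr(HW)-\av{F(x,u)}=2\av{(\mathcal Eu,Kz)_*}-\av{|\mathcal Eu|_*^2}.
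\end{equation}
By independence, $\|y_t\|_2\lesssim\sum_{i<t}\varrho^{t-i}\|u_i\|_2$. The same bound holds with $\mathcal Eu$ in place of $u$, because $y_{t+1}=(A_{t+1}+bK)y_t+b(\mathcal Eu)_t$. Young's inequality therefore gives $\|\mathcal Eu\|\asymp\|u\|$. Next, by \eqref{Deq},
\[
\E[z_{t+1}^\top Dy_{t+1}\mid\Fil_t]=z_t^\top Dy_t-(Ky_t,Kz_t)_*+z_t^\top A^\top Dbu_t .
\]
Averaging, we get for every $u\in\mathbf U$
\begin{equation}\label{adjoint}
\av{(\mathcal Eu,Kz)_*}=\av{z^\top\Xi u},\qquad \Xi=K^\top\Gamma_P-A^\top Db .
\end{equation}
For deterministic $u$ this is zero, so $\Delta(u)\le0$. Thus $\tr(HW)$ is the least cost of a deterministic control.

\begin{lemma}\label{converse}
If $u\in\mathbf U$ and $\mathcal I(u)\le R$, then $\Delta(u)\le(c_*+o(1))g$.
\end{lemma}
\begin{proof}
We may assume $\Delta(u)\ge0$. Then \eqref{saving} and \eqref{adjoint} give $\|u\|^2\lesssim\av{z^\top\Xi u}$. Apply Lemma \ref{window}b) with $\ell=L$, and note that $\|z\one\{|z|>L\}\|\lesssim\sqrt g$. We obtain
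\begin{equation}\label{apriori}
\|u\|\lesssim\lambda^{3/2}\sqrt g .
\end{equation}

\emph{Step 1: large controls rarely meet large states.} Fix $a_1$ with $(1-2/q)(a_1-4)>2\kappa+2$. Put $a_2=\kappa(a_1+2)$ and
\[
\ell_0=L\lambda^{-4},\qquad\ell_1=L\lambda^{-a_1},\qquad\ell_2=L\lambda^{-a_2}.
\]
Let $\iota$ be selected by the events $E_t=\{|u_t|>\ell_2,\ |z_t|>\ell_1\}$. By \eqref{apriori}, $\av{\one\{|u|>\ell_2\}}\lesssim p\lambda^{3+2a_2}$. In Lemma \ref{count} take $\mu=\lambda-\sqrt\lambda$. The second term in the numerator is then at most $Re^{-\sqrt\lambda}\lambda^{O(1)}=o(R)$. Hence
\begin{equation}\label{freq}
\av\iota\le(1+o(1))p .
\end{equation}
Let $\chi'$ be the indicator of $\bigcup_i[\tau_i,\tau_i+2N)$, so that $\av{\chi'}\lesssim Np$.

\emph{Step 2: the other times contribute $o(g)$.} We claim that
\begin{equation}\label{off}
\av{(1-\chi')(\mathcal Eu,Kz)_*}=o(g).
\end{equation}
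Write $u=u^{(1)}+u^{(2)}+u^{(3)}$, where
\[
u^{(1)}=\varphi(|z|/\ell_1)\,u,\qquad u^{(2)}=(u-u^{(1)})\one\{|u|\le\ell_2\}.
\]
Each part is adapted and bounded in norm by $|u|$. We prove \eqref{off} for each part.

The control $u^{(3)}_t$ vanishes outside $E_t$. If $\chi'_t=0$, none of $E_{t-N},\dots,E_t$ occurs. Hence $\|(1-\chi')\mathcal Eu^{(3)}\|\lesssim\varrho^N\|u\|$, and this part is negligible.

For the other two parts, we estimate separately the terms with weight $1$ and with weight $\chi'$. By \eqref{adjoint}, Lemma \ref{window}b) and \eqref{tail},
\begin{align*}
|\av{(\mathcal Eu^{(1)},Kz)_*}|&\lesssim\ell_1\sqrt{NR}\,\|u\|\lesssim g\lambda^{3-a_1},\\
|\av{(\mathcal Eu^{(2)},Kz)_*}|&\lesssim\ell_2\ell_1^{1-\kappa}=g\lambda^{(\kappa-1)a_1-a_2}.
\end{align*}
Both are $o(g)$. In the terms with weight $\chi'$, the set $\{|z|\le\ell_0\}$ contributes at most a constant times $\ell_0\sqrt{Np}\,\|u\|\lesssim g\lambda^{-3/2}$. On its complement we use
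\begin{equation}\label{big}
\|z\one\{|z|>\ell_0\}\|\lesssim\ell_0^{1-\kappa/2}\le\lambda^{2\kappa}\sqrt g .
\end{equation}
For $u^{(2)}$ this is enough, because $\|\mathcal Eu^{(2)}\|\lesssim\ell_2\ell_1^{-\kappa/2}=\lambda^{-2\kappa-\kappa a_1/2}\sqrt g$.

It remains to treat $u^{(1)}$ on $\{|z|>\ell_0\}$. This term accounts for controls applied before an excursion becomes large. We have $u_i^{(1)}=0$ unless $|z_i|\le2\ell_1$, and $2\ell_1<\ell_0$. On $\{|z_i|\le2\ell_1\}$, for $t>i$, \eqref{mom} gives $\Prob(|z_t|>\ell_0\mid\Fil_i)\lesssim(\ell_1/\ell_0)^2$. The conditional H\"older inequality yields
\[
\bigl\|\one\{|z_t|>\ell_0\}\,\Pi_{t,i+1}bu_i^{(1)}\bigr\|_2\lesssim\varrho^{t-i}(\ell_1/\ell_0)^{1-2/q}\|u_i\|_2 .
\]
Summing over $i$ and using the choice of $a_1$, we get $\|\one\{|z|>\ell_0\}\mathcal Eu^{(1)}\|\lesssim\lambda^{-2\kappa-2}\|u\|$. By \eqref{apriori} and \eqref{big}, the contribution is $O(g\lambda^{-1/2})$. This proves \eqref{off}.

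\emph{Step 3: reduction to stopping.} Use \eqref{saving}, \eqref{off} and the inequality $2(e,Kz)_*-|e|_*^2\le|Kz|_*^2$. We obtain
\[
\Delta(u)\le\av{\chi'|Kz|_*^2}+o(g)\le\sum_{j<2N}\av{\iota_t|Kz_{t+j}|_*^2}+o(g)\le\av{\iota\,z^\top Dz}+O(Np)+o(g).
\]
For the last inequality we conditioned on $\Fil_t$ and used \eqref{Deq}. Now $Np=o(g)$. The claim follows from \eqref{freq} and \eqref{stopineq} with $\vartheta=\vartheta_*$.
\end{proof}

Both upper bounds use the following \emph{burst code}, with a length $k$ and meshes $h_0,\dots,h_{k-1}$. Suppose a burst is triggered at time $\tau$. For $0\le j<k$ the encoder sends an integer vector $s_{\tau+j}$ nearest to $x_{\tau+j}/h_j$, and the control is $u_{\tau+j}=h_jKs_{\tau+j}$. Bursts do not overlap. Outside them, the symbol is a blank and the control is zero. Let $\iota_t$ indicate a trigger, and let $\beta_t$ indicate that $t$ belongs to a burst. In a burst $|u_{\tau+j}-Kx_{\tau+j}|\lesssim h_j$, so closed-loop stability gives
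\begin{equation}\label{burst}
\E\bigl[|x_{\tau+j}|^2\mid\Fil_\tau\bigr]^{1/2}\lesssim\varrho^j|x_\tau|+\sum_{i<j}\varrho^{j-i}h_i+1,\qquad0\le j\le k .
\end{equation}
To bound the entropy, assign reference probabilities to the symbols as follows. Whenever no burst is running, a trigger has probability $\pi\le1/2$. Integer vectors have probabilities proportional to $(2+|s|)^{-n-1}$. Entropy is at most cross-entropy, so
\begin{equation}\label{entropy}
\operatorname{Ent}(s_0,\dots,s_{T-1})\le\sum_{t<T}\E\bigl[\iota_t\log(1/\pi)+2\pi+c\,\beta_t\log(2+|s_t|)\bigr],
\end{equation}
where $c$ depends only on $n$ and a blank has norm zero.

\begin{lemma}\label{achieve}
There is an admissible code with rate at most $(1+o(1))R$ and cost at most $\tr(HW)-(c_*-o(1))g$.
\end{lemma}
\begin{proof}
Take $k=\lceil\sqrt\lambda\rceil$, $h_j=h=L/k$ and $\theta=\vartheta_*L^2$. Call $t$ \emph{ready} if there was no trigger in $(t-N,t)$. Trigger at a ready time exactly when $x_t\in\sqrt\theta\,\mathcal S$. Then $\iota$ is separated.

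Let $Y_T=\max_{t\le T}\|u_t\|_2$, which is finite. At a ready time the last $N-k$ controls were zero. So for $t\le T$
\[
\|\one\{t\text{ ready}\}\,y_t\|_2\lesssim\varrho^{N-k}Y_T .
\]
Since $\sup_t\|z_t\|_2<\infty$, \eqref{burst} gives $Y_T\lesssim h+\max_{t\le T}\|\iota_tx_t\|_2\lesssim h+\varrho^{N-k}Y_T$. Hence $Y_T\lesssim h$ uniformly in $T$. The code is therefore admissible, and $x_t-z_t$, restricted to ready times, is negligible in $L^2$. A trigger requires $|x_t|\gtrsim L$. So \eqref{tail} and \eqref{rare} give $\av\iota\lesssim p$ and $\av{\iota|x|^2}\lesssim g$.

Let $\chi$ be as in Lemma \ref{stopping}. If $\chi_t=0$, then $t$ is ready and $f_\theta(x_t)=0$. If $\iota_t=1$, then $t$ is ready and $v_\theta(x_t)=x_t^\top Dx_t-\theta$. By \eqref{lip}, we may replace $x_t$ with $z_t$ in both statements with negligible mean error. Thus \eqref{stopeq} gives
\begin{equation}\label{attained}
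\av{\iota\,x^\top Dx}=\av{\iota\,z^\top Dz}+o(g)=\bigl(\vartheta_*\av\iota/p+\alpha\vartheta_*^{1-\kappa/2}+o(1)\bigr)g .
\end{equation}
Let $r$ be a limit point of $\av\iota/p$ as $R\downarrow0$, with any choices of ultrafilter. Comparing \eqref{attained} with \eqref{stopineq} shows that $\vartheta_*$ minimizes $\vartheta r+\alpha\vartheta^{1-\kappa/2}$ over $\vartheta>0$. Differentiating at $\vartheta_*$ gives $r=1$. Hence
\[
\av\iota=(1+o(1))p,\qquad\av{\iota\,x^\top Dx}=(c_*+o(1))g .
\]

Put $d_t=x_t^\top Dx_t$. Outside bursts, \eqref{Deq} gives
\[
|u_t-Kx_t|_*^2=d_t-\E[d_{t+1}\mid\Fil_t]+\tr(DW).
\]
Inside bursts the left side is $O(h^2)$. By shift invariance, $\av{(1-\beta_t)(d_t-d_{t+1})}=-\av{\iota_t(d_t-d_{t+k})}$. So \eqref{cost} yields
\[
\av{F(x,u)}\le\tr(HW)-\av{\iota_td_t}+\av{\iota_td_{t+k}}+O(kh^2p).
\]
Here $kh^2p=g/k$, and $\av{\iota_td_{t+k}}\lesssim\varrho^{2k}g+h^2p=o(g)$ by \eqref{burst}. This proves the bound on the cost.

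Within a burst, $\log(2+|s_t|)\lesssim\log k+|x_t|^2/L^2$. Also $\av{\beta|x|^2}\lesssim g$, by \eqref{burst}. So \eqref{entropy} with $\pi=p$ bounds the rate by
\[
(1+o(1))\,p\log(1/p)+O(pk\log k)=(1+o(1))R .\qedhere
\]
\end{proof}

Apply Lemma \ref{achieve} with $(1-\epsilon)R$ in place of $R$, and then let $\epsilon\downarrow0$. Together with Lemma \ref{converse}, this proves part i).

From now on $\kappa\le2$, $q=\kappa/3$, and $F$ is positive definite. By \eqref{tail}, for large $\Lambda$,
\begin{equation}\label{trunc}
M(\Lambda):=\E\min\{|z_\infty|^2,\Lambda^2\}\asymp
\begin{cases}\Lambda^{2-\kappa},&\kappa<2,\\ \log\Lambda,&\kappa=2.\end{cases}
\end{equation}

\begin{lemma}\label{upper}
We have $\Jcod(R)\lesssim g$ if $\kappa<2$, and $\Jcod(R)\lesssim\lambda$ if $\kappa=2$.
\end{lemma}
\begin{proof}
If $\kappa<2$, let $\Lambda=aL$, where $a\ge1$ is a constant to be chosen. If $\kappa=2$, let $\Lambda=1/R$. Fix $\sigma\in(\varrho,1)$. Use the burst code with $h_j=\Lambda\sigma^j$, where $k$ is the least integer with $\Lambda\sigma^k\le1$. Trigger whenever no burst is running and $|x_t|>\Lambda$. By \eqref{burst},
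\begin{equation}\label{zoom}
\E\bigl[|x_{\tau+j}|^2\mid\Fil_\tau\bigr]\lesssim\sigma^{2j}|x_\tau|^2\quad(j\le k),\qquad
\E\bigl[1+|x_{\tau+k}|^2\mid\Fil_\tau\bigr]\lesssim\Lambda^{-2}|x_\tau|^2 .
\end{equation}
Call $t$ \emph{idle} if $\beta_t=0$. At such a time $|x_t|\le\Lambda$. Define the finite numbers
\[
X_T=\max_{t\le T}\E(1-\beta_t)|x_t|^2,\qquad S_T=\max_{t\le T}\E\,\iota_t|x_t|^2 .
\]
A trigger follows either an idle time or the last step of a burst. Therefore
\[
S_T\lesssim1+X_T+\Lambda^{-2}S_T .
\]

Now let $t$ be idle. If all times in $[(t-N)^+,t]$ are idle, then $x_t=\bar z_t+\Pi_{t,t-N}x_{t-N}$, with the last term omitted when $t<N$. This case contributes at most a constant times $M(\Lambda)+\Lambda^2\E|\Pi_N|^q\lesssim M(\Lambda)$ to $X_T$. Otherwise $t=\tau+k+j$ for a trigger time $\tau$ and some $0\le j<N$, and the system has run without control since $\tau+k$. In this case use $|x_t|^2\le\Lambda^{2-q}|x_t|^q$, the first bound of \eqref{mom} for the uncontrolled motion, and \eqref{zoom}. Adding the two cases gives
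\[
X_T\lesssim M(\Lambda)+N\Lambda^{-q}S_T .
\]
Since $N\Lambda^{-q}\to0$, we conclude that $X_T+S_T\lesssim M(\Lambda)$ uniformly in $T$. By \eqref{zoom}, $\sup_t\E(|x_t|^2+|u_t|^2)\lesssim M(\Lambda)$. So the code is admissible and has cost $O(M(\Lambda))$.

At step $j$ of a burst, $\log(2+|s_{\tau+j}|)\lesssim1+|x_{\tau+j}|^2/h_j^2$. By \eqref{zoom}, this has conditional mean $O(|x_\tau|^2/\Lambda^2)$. Also $k\lesssim\log\Lambda$ and $\E\iota_t\lesssim M(\Lambda)\Lambda^{-2}$. So \eqref{entropy} with $\pi=\Lambda^{-2}$ bounds the rate by a constant times $M(\Lambda)\Lambda^{-2}\log\Lambda$. For $\kappa=2$ this is $o(R)$. For $\kappa<2$ and small $R$ it is $O(a^{-\kappa}R)$, with a constant independent of $a$. Choose $a$ large and use \eqref{trunc}.
\end{proof}

\begin{lemma}\label{lower}
Let $u\in\mathbf U$ and $\mathcal I(u)\le R$. Then $\|x\|^2+\|u\|^2\gtrsim g$ if $\kappa<2$, and $\|x\|^2\gtrsim\lambda$ if $\kappa=2$.
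\end{lemma}
\begin{proof}
For $\kappa=2$, apply Lemma \ref{window}a) with
\[
\varepsilon=1/(NR),\qquad\psi(x,\zeta)=\min\{|x|^2,\varepsilon\},\qquad\psi_0(\zeta)=\min\{|\zeta|^2,\varepsilon\}.
\]
It gives $\|x\|^2\ge\frac14\E\psi_0(z_N)-1$. The $N$th partial sum of the series for $z_\infty$ is within distance $1$ of $z_\infty$, except with negligible probability. So \eqref{trunc} gives $\E\psi_0(z_N)\gtrsim\log\varepsilon\asymp\lambda$.

Let $\kappa<2$. We may assume $\|u\|^2\le g$. Put
\[
\Lambda=\delta L,\qquad k=\lceil a\log\lambda\rceil,\qquad\varepsilon=\lambda^{-4},\qquad
U_t=\Bigl\{\max_{t-k\le i<t}|u_i|>L^{1-\kappa/4}\Bigr\}.
\]
The constant $a$ is so large that $\lambda^q\,\E|\Pi_k|^q\le\varepsilon$ for small $R$. The constant $\delta\in(0,1)$ will be fixed below, and the terms $o(p)$ may depend on it. We consider only $t\ge N+k$.

\emph{Step 1: small controls have little effect over $k$ steps.} The variable
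\[
L^{1-\kappa/4}\sum_{t-k<i\le t}|\Pi_{t,i}|\,(|b|+|w_i|)
\]
has $L^8$ norm at most $\lambda^{O(1)}L^{1-\kappa/4}$. It therefore exceeds $\Lambda/4$ with probability at most $\lambda^{O(1)}p^2=o(p)$. Together with \eqref{mom}, this shows that outside an event of probability $o(p)$, uniformly in $t$,
\begin{equation}\label{close}
|z_t-\Pi_{t,t-k}\bar z_{t-k}|\le\Lambda/2,\qquad\text{and}\qquad|x_t-\Pi_{t,t-k}x_{t-k}|\le\Lambda/2\ \text{ unless $U_t$ occurs}.
\end{equation}

\emph{Step 2: excursions cannot be prevented $k$ steps ahead.} Define
\[
\psi(x,\zeta)=\min\{\varepsilon,\ \Prob(|\Pi_kx|>\Lambda,\ |\Pi_k\zeta|>\Lambda)\},\qquad
\psi_1(\zeta)=\Prob(|\Pi_k\zeta|>\Lambda),
\]
and $\psi_0=\min\{\varepsilon,\psi_1\}$. If $|\Pi_k\zeta|>\Lambda$, then one of $|\Pi_k(y\pm\zeta)|$ exceeds $\Lambda$. So the hypothesis of Lemma \ref{window}a) holds. By the choice of $a$, we have $\psi_0=\psi_1$ on $\{|\zeta|\le\lambda\Lambda\}$. Using \eqref{tail}, and then \eqref{close} with $t\to\infty$, we get
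\[
\E\psi_0(z_N)\ge\E\psi_1(z_N)-o(p)\ge\Prob(|z_\infty|>2\Lambda)-o(p).
\]
Also $\varepsilon NR=o(p)$. The matrix $\Pi_{t,t-k}$ is independent of $\Fil_{t-k}$. Hence Lemma \ref{window}a) and \eqref{close} give
\begin{equation}\label{many}
\av{\one\{|\Pi_{t,t-k}x_{t-k}|>\Lambda,\ |z_t|>\Lambda/2\}}\ge c_1\delta^{-\kappa}p-o(p),
\end{equation}
where $c_1>0$ does not depend on $\delta$.

\emph{Step 3: few of these excursions meet a large control.} Since $\|u\|^2\le g$, we have $\av{\one_U}\le k\sqrt p$. Let $\iota$ be selected by $U_t\cap\{|z_t|>\Lambda/2\}$. Lemma \ref{count} with $\mu=\lambda/4$ gives $\av\iota\le5p$ for small $R$. By \eqref{mom} and \eqref{rare},
\begin{equation}\label{few}
\av{\one_{U_t}\one\{|z_t|>\Lambda/2\}}\le\sum_{j<N}\av{\iota_t\one\{|z_{t+j}|>\Lambda/2\}}
\lesssim\Lambda^{-q}\av{\iota(|z|^q+N)}\lesssim\delta^{-q}p,
\end{equation}
with constants independent of $\delta$.

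Since $q<\kappa$, we can fix $\delta$ so small that the bound in \eqref{few} is at most $\frac12c_1\delta^{-\kappa}p$. Subtract \eqref{few} from \eqref{many} and use \eqref{close}. This gives $\av{\one\{|x|>\Lambda/2\}}\gtrsim p$, and so $\|x\|^2\gtrsim pL^2=g$.
\end{proof}

Since $\Phi(u)\ge\av{F(x,u)}\gtrsim\|x\|^2+\|u\|^2$, Lemmas \ref{upper} and \ref{lower} prove parts ii) and iii). The proof of Theorem \ref{main} is complete.\qed

\begin{remark}
The frequency inequality of \cite{ND} tests deterministic controls only. At any positive rate, all adapted controls must be tested. To see this, let the uncontrolled system be mean-square stable, and drop Condition \ref{riccati}. Put $\mathcal Q(u)=\sum_t\E F(y_t,u_t)$ for square-summable $u$. The frequency inequality says that $\mathcal Q\ge0$ on deterministic controls. Suppose that $\mathcal Q(\hat u)<0$ for some adapted $\hat u$. Then $\Jinf(R)=-\infty$ for every $R>0$.

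Indeed, by continuity we may assume that $\hat u$ is supported on $[0,k)$ and takes finitely many values. On the $i$th block of length $k$, apply a copy of $\hat u$ driven by the noise of that block and multiplied by $a\pi^{-1/2}\epsilon_i$. Here the $\epsilon_i$ are independent of each other and of the noise, equal to $\pm1$ with probability $\pi/2$ each and to $0$ otherwise. The random signs remove all cross terms, so the cost is $\tr(HW)+a^2\mathcal Q(\hat u)/k$. The entropy rate of this control tends to zero with $\pi$, uniformly in $a$.
\end{remark}

\subsection{Numerical Algorithm}\label{numerics}
Under the hypotheses of part i), the constant $c_*$ and an asymptotically optimal code are obtained from $\kappa$ and $\nu$ as follows.
\begin{enumerate}
\item Solve the Lyapunov equation \eqref{lyap} and the Riccati equation \eqref{square}, and put $D=H-P$.
\item Run the iteration \eqref{stop}. Since $v-v^{(j+1)}\le\mathcal M(v-v^{(j)})$, the error satisfies $0\le v(x)-v^{(j)}(x)\lesssim\varrho^{2j}|x|^2$.
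\item Compute $\alpha=\int f\,d\nu$, and from it $\vartheta_*$ and $c_*$. Use the code of Lemma \ref{achieve} with the trigger set $\sqrt{\vartheta_*}\,L\,\mathcal S$.
\end{enumerate}

No iteration is needed if $n=1$ and $A_1\ne0$ almost surely. Write $\nu\{|x|>r\}=c_\nu r^{-\kappa}$, and put $\Sigma_1=\sup_{t\ge1}\Pi_t^2$ and $\Sigma_0=\max\{1,\Sigma_1\}$. Since $\E A_1^2<1$, the solution of the stopping problem for an exponential random walk by Darling, Liggett and Taylor \cite{DLT} gives
\[
v(x)=\E\left(\frac{Dx^2\,\Sigma_0}{\E\Sigma_0}-1\right)^+ .
\]
The function $\mathcal Mv$ is the same expression with $\Sigma_1$ in the numerator. The two integrands differ only on $\{\Sigma_1<1\}$. Using $\int(ax^2-1)^+d\nu=2c_\nu a^{\kappa/2}/(\kappa-2)$, we find
\[
c_*=\frac{\kappa}{\kappa-2}\cdot\frac{H-P}{\E\Sigma_0}\cdot\Bigl(c_\nu\,\E\bigl(1-\Sigma_1^{\kappa/2}\bigr)^+\Bigr)^{2/\kappa}.
\]

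\begin{thebibliography}{99}

\bibitem{AB}
K.~J. {\AA}str\"om and B.~M. Bernhardsson.
Comparison of Riemann and Lebesgue sampling for first order stochastic systems.
In {\em Proc. 41st IEEE Conf. on Decision and Control}, pages 2011--2016, 2002.

\bibitem{ACK}
E.~U. Atay, V.~Chandrasekaran, and V.~Kostina.
Rate-cost tradeoffs in nonlinear control.
arXiv:2604.20369, 2026.

\bibitem{DLT}
D.~A. Darling, T.~Liggett, and H.~M. Taylor.
Optimal stopping for partial sums.
{\em Ann. Math. Statist.}, 43:1363--1368, 1972.

\bibitem{DK}
W.~L. De~Koning.
Infinite horizon optimal control of linear discrete time systems with stochastic parameters.
{\em Automatica}, 18:443--453, 1982.

\bibitem{D84}
N.~G. Dokuchaev.
A frequency criterion for the existence of an optimal control for It\^o equations.
{\em Vestnik Leningrad Univ. Math.}, 16:41--47, 1984.

\bibitem{Goldie}
C.~M. Goldie.
Implicit renewal theory and tails of solutions of random equations.
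{\em Ann. Appl. Probab.}, 1:126--166, 1991.

\bibitem{GLP}
Y.~Guivarc'h and \'E.~Le~Page.
Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 52:503--574, 2016.

\bibitem{Kesten}
H.~Kesten.
Random difference equations and renewal theory for products of random matrices.
{\em Acta Math.}, 131:207--248, 1973.

\bibitem{KTCF}
M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti.
The value of timing information in event-triggered control.
{\em IEEE Trans. Automat. Control}, 65:925--940, 2020.

\bibitem{KH}
V.~Kostina and B.~Hassibi.
Rate-cost tradeoffs in control.
{\em IEEE Trans. Automat. Control}, 64:4525--4540, 2019.

\bibitem{KPRS}
V.~Kostina, Y.~Peres, G.~Ranade, and M.~Sellke.
Stabilizing a system with an unbounded random gain using only finitely many bits.
{\em IEEE Trans. Inform. Theory}, 67:2554--2561, 2021.

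\bibitem{MDE}
N.~C. Martins, M.~A. Dahleh, and N.~Elia.
Feedback stabilization of uncertain systems in the presence of a direct link.
{\em IEEE Trans. Automat. Control}, 51:438--447, 2006.

\bibitem{NE}
G.~N. Nair and R.~J. Evans.
Stabilizability of stochastic linear systems with finite feedback data rates.
{\em SIAM J. Control Optim.}, 43:413--436, 2004.

\bibitem{ND}
P.~S. Nalitolela and N.~Dokuchaev.
Frequency Theorem for discrete time stochastic system with multiplicative noise.
arXiv:1106.3759, 2011.

\bibitem{TEM}
T.~Tanaka, P.~Mohajerin Esfahani, and S.~K. Mitter.
LQG control with minimum directed information: semidefinite programming approach.
{\em IEEE Trans. Automat. Control}, 63:37--52, 2018.

\bibitem{TSM}
S.~Tatikonda, A.~Sahai, and S.~Mitter.
Stochastic linear control over a communication channel.
{\em IEEE Trans. Automat. Control}, 49:1549--1561, 2004.

\bibitem{WV}
C.~Weidmann and M.~Vetterli.
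Rate distortion behavior of sparse sources.
{\em IEEE Trans. Inform. Theory}, 58:4969--4992, 2012.

\end{thebibliography}
\end{document}
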